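\documentclass[oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\title[The Ulrich--Wood proposal out of equilibrium]{Uniform efficiency of the
Ulrich--Wood proposal out of equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Ulrich--Wood proposal is a uniformly efficient rejection envelope for the
von Mises--Fisher distribution. This note shows that its efficiency does not
require equilibrium. We consider Brownian motion on $\mathbb{S}^n$, started from
a point or from a proposal law, and driven by any continuous, deterministic,
time-dependent von Mises--Fisher field. A proposal tuned by an ordinary
differential equation has acceptance probability bounded below by a non-explicit
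absolute constant, whatever the dimension, field and time. As $n\to\infty$, the
worst case tends to $(1+1/k)^{-k/2}$ if the field and initial parameter are
confined to $k$ dimensions, and to $e^{-1/2}$ if they are unrestricted. No other
tuning improves these limits.
\end{abstract}

\maketitle

\section{The driven von Mises--Fisher problem}

Fix $n\geq1$, and take all densities, integrals and norms on
$\mathbb{S}^n\subset\mathbb{R}^{n+1}$ relative to the uniform probability measure
$\sigma$. A \emph{field} is a continuous function
$h:[0,\infty)\to\mathbb{R}^{n+1}$. It drives a diffusion $X_t$ on the sphere,
whose density obeys
\begin{equation}\label{FP}
\partial_t p_t=\Delta p_t-\dv\bigl(p_t\nabla(h(t)^\top x)\bigr).
\end{equation}
If $h\equiv\kappa\mu$ with $\kappa\geq0$ and $\mu\in\mathbb{S}^n$, the
equilibrium is the von Mises--Fisher density $\propto\exp(\kappa\mu^\top x)$.
For this target, Power \cite{Pow} showed that the rejection sampler of Ulrich and
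Wood \cite{Ulr,Woo} has worst-case acceptance probability
\[
L_n=\frac{\Gamma\left(\frac{n+1}{2}\right)}{2\sqrt{\pi}}
\left(\frac{2e}{n}\right)^{n/2},
\]
which increases from $\sqrt{e/2\pi}$ to $1/\sqrt2$, and explained the proposal
as a hyperbolic translation which follows the mode of the target.

We ask whether such a translation can also follow a moving target. The field may
be arbitrarily strong, may turn arbitrarily fast, and may act for arbitrarily
long, so that $p_t$ need have neither a closed form nor an axis of symmetry.

\subsection{The moving Ulrich--Wood proposal}

If $X\sim\sigma$, translating $\tanh^{-1}(\mu^\top X)$ by $\psi_0$ produces the
law $Q_a$ with density
\[
q_a(x)=\frac{(1-|a|^2)^{n/2}}{(1-a^\top x)^n},\qquad a=\mu\tanh\psi_0 .
\]
These are the spherical Cauchy laws, which are the images of $\sigma$ under
M\"obius maps \cite{KM}. For a target density $p$, the acceptance probability of
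this proposal and its optimal value are
\[
\alpha(p,a)=\inf_x\frac{q_a(x)}{p(x)},\qquad
\alpha^*(p)=\sup_{|a|<1}\alpha(p,a).
\]
Setting $Q_a=\delta_a$ for $|a|=1$ makes $a\mapsto Q_a$ weakly continuous on the
closed ball. By compactness, for $\beta>0$, the property
\begin{equation}\label{closed}
\beta\nu\leq Q_a\quad\text{for some }|a|\leq1
\end{equation}
of a probability measure $\nu$ is preserved under weak limits. It is also
preserved by M\"obius maps. When $\nu$ has a positive continuous density $p$, it
says that $\alpha^*(p)\geq\beta$.

For $X_0\sim Q_{a_0}$ with $|a_0|\leq1$, we tune the proposal by solving
\begin{equation}\label{ODE}
\dot a=h-(h^\top a)\,a-na,\qquad a(0)=a_0 .
\end{equation}
Since $\frac{\dd}{\dd t}(1-|a|^2)=-2h^\top a\,(1-|a|^2)+2n|a|^2$, we have
$|a(t)|<1$ for $t>0$. If $h\equiv\kappa\mu$, the fixed point is $a=r\mu$ with
$nr=\kappa(1-r^2)$, which is exactly the Ulrich--Wood tuning.

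Without the Laplacian, equation \eqref{FP} preserves the family $(Q_a)$, which
is known in that setting as the Ott--Antonsen manifold \cite{OA,LMS}. Brownian
noise destroys this invariance. On the circle, the departure has been described
by a formal expansion for weak noise \cite{TGKP}. The bounds below are pointwise
and involve no small parameter.

\subsection{Uniform efficiency}

For $1\leq k\leq n+1$, define
\[
\beta_{n,k}=\inf\alpha(p_t,a(t)),\qquad \beta^*_{n,k}=\inf\alpha^*(p_t).
\]
Here $X_0\sim Q_{a_0}$, and the infima run over all $t>0$, $|a_0|\leq1$ and
fields $h$ such that $a_0$ and the values of $h$ lie in a common $k$-dimensional
subspace $W$. Thus $k=n+1$ imposes no restriction.

\begin{thm}\label{main}
There is an absolute constant $C$ such that, for all $n\geq1$ and
$1\leq k\leq n+1$, we have $\beta_{n,k}\geq1/C$. Moreover,
\[
\Bigl(1+\frac1k\Bigr)^{-k/2}-\frac{C\log(2n)}{\sqrt n}
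\leq\beta_{n,k}\leq\beta^*_{n,k}\leq\Bigl(1+\frac1k\Bigr)^{-k/2}+\frac Cn .
\]
In particular,
\[
\lim_{n\to\infty}\beta_{n,n+1}=\lim_{n\to\infty}\beta^*_{n,n+1}
=e^{-1/2}=0.606530\ldots.
\]
\end{thm}

\begin{proof}
We first find an equation for the ratio of target to proposal in which the
strength of the field no longer appears. We then show that this equation forgets
its past in time $O(\log n)$, and that a Gaussian profile solves it with an error
of $O(n^{-1/2})$ per unit time.

\smallskip\noindent\emph{The frame of the proposal.}
Equip $\mathbb{R}\oplus\mathbb{R}^{n+1}$ with the Lorentz form
$\langle(\xi_0,\xi),(\eta_0,\eta)\rangle=\xi_0\eta_0-\xi^\top\eta$, and let
$e_0=(1,0)$. An element $G$ of the identity component of the Lorentz group
determines a M\"obius map $g$ of $\mathbb{S}^n$, together with
$\lambda,\gamma,a,m$, through
\[
G(1,y)=\lambda(y)(1,g(y)),\qquad Ge_0=\gamma(1,a),\qquad G^{-1}e_0=\gamma(1,-m).
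\]
Invariance of the form gives $|m|=|a|<1$, $\gamma=(1-|a|^2)^{-1/2}$, and
\[
\lambda(y)=\gamma(1+m^\top y)=\frac1{\gamma(1-a^\top g(y))},\qquad
|g(y)-g(y')|^2=\frac{|y-y'|^2}{\lambda(y)\lambda(y')}.
\]
Hence $g$ scales lengths by $1/\lambda$ and carries $\sigma$ to $Q_a$. The
infinitesimal boost $B_v(\xi_0,\xi)=(v^\top\xi,\xi_0v)$ induces the vector field
$v-(v^\top y)y=\nabla(v^\top y)$.

For the lower bounds we may assume $|a_0|<1$, since point masses follow by weak
limits. Let $G(0)$ be the pure boost with $a=a_0$, and solve
\begin{equation}\label{frame}
\dot G=B_hG-n\gamma^2GB_m .
\end{equation}
As $GB_me_0=Ge_0-\gamma^{-1}e_0$, this gives
$\dot\gamma=\gamma h^\top a-n\gamma^3+n\gamma$ and
$\frac{\dd}{\dd t}(\gamma a)=\gamma h-n\gamma^3a$. So $\gamma$ is locally
bounded, $G$ exists for all time, and $a$ solves \eqref{ODE}. Also, $G$ fixes
$W^\perp$ pointwise, so $m\in W$.

The density of $Y_t=g_t^{-1}(X_t)$ is $u=(p_t/q_{a(t)})\circ g_t$, and therefore
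\[
\alpha(p_t,a(t))=1/\|u\|_\infty .
\]
The term $B_hG$ in \eqref{frame} cancels the drift of $X$. Thus $Y$ is a Brownian
motion for $\lambda^{-2}$ times the round metric, with added drift
$n\gamma^2\nabla s$, where $s=m^\top y$. That is,
$\partial_tu=\dv(\lambda^{2-n}\nabla(\lambda^nu)-n\gamma^2u\nabla s)$. In the
clock $\dd\tau=n\gamma^2\dd t$, this reads
\begin{equation}\label{ratio}
\partial_\tau u=A_mu:=\dv\Bigl(\frac{(1+s)^2}{n}\nabla u+u\,s\nabla s\Bigr),
\end{equation}
and the initial condition is $u(0)=1$.

Call any continuous path $m(\tau)$ in the open unit ball a \emph{control}, and
let $P_{\rho,\tau}$ be the propagator of \eqref{ratio} from time $\rho$ to time
$\tau$. It preserves positivity and integrals. Put
\[
V=A_m1=|m|^2-(n+1)s^2,\qquad \mathcal{E}(f)=\frac1n\int(1+s)^2|\nabla f|^2 .
\]
For any smooth solution $w$ of \eqref{ratio} and even $r\geq2$, integration by
parts gives
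\begin{equation}\label{Lr}
\frac{\dd}{\dd\tau}\|w\|_r^r=(r-1)\Bigl(-\frac4r\mathcal{E}(f)+\int Vf^2\Bigr),
\qquad f=w^{r/2}.
\end{equation}

\smallskip\noindent\emph{A polynomial bound.}
We use the iteration of Alikakos \cite{Ali}. The diffusivity in \eqref{ratio}
can degenerate near $s=-1$, but there $V$ is negative.

Beckner's inequality \cite{Bec}, with exponent $2+2/n$, states that for $n\geq1$,
\[
\|\phi\|_{2+2/n}^2\leq\|\phi\|_2^2+\frac2nD(\phi),\qquad
D(\phi)=\frac1n\int|\nabla\phi|^2 .
\]
By H\"older's inequality,
$\|\phi\|_2^{n+2}\leq\|\phi\|_1\|\phi\|_{2+2/n}^{n+1}$. Considering whether or
not $D(\phi)>\Lambda\|\phi\|_2^2$, we obtain for each $\Lambda>0$ that
\begin{equation}\label{Nash}
\|\phi\|_2^2\leq D(\phi)/\Lambda+(1+2\Lambda/n)^{n+1}\|\phi\|_1^2 .
\end{equation}
Let $\chi$ equal $0$ for $s\leq-0.95$, equal $1$ for $s\geq-0.9$, and be linear
in $s$ in between. Then $\chi\leq20(1+s)$ and $|\nabla\chi|\leq20$, and we have
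\[
D(\chi f)\leq800\bigl(\mathcal{E}(f)+\|f\|_2^2\bigr),\qquad V\leq2\chi^2-\tfrac12 .
\]
Apply \eqref{Nash} to $\chi f$ with $\Lambda=6400r$, and write
$\Theta_r=16(1+12800r/n)^{n+1}$. Then \eqref{Lr} yields
\[
\frac{\dd}{\dd\tau}\|w\|_r^r\leq\frac{r-1}{8}
\bigl(-3\|w\|_r^r+\Theta_r\|w\|_{r/2}^r\bigr).
\]
For $0\leq\delta\leq1/8$, the function $e^{\delta\tau}w$ satisfies the same
inequality with $-1$ in place of $-3$. Consequently
\[
N_r:=\max\Bigl\{\|w(0)\|_\infty,\ \sup_\tau e^{\delta\tau}\|w(\tau)\|_r\Bigr\}
\quad\text{satisfies}\quad N_r\leq\Theta_r^{1/r}N_{r/2}.
\]
In the sum of $r^{-1}\log\Theta_r$ over $r=2,4,8,\ldots$, each term with
$r\leq n$ is $O(1)$, and the other terms have sum $O(1)$. Hence, for an absolute
constant $C_0$,
\begin{equation}\label{poly}
N_\infty\leq(2n)^{C_0}N_1 .
\end{equation}
Let $U_n$ be the supremum of $\|P_{0,\tau}1\|_\infty$ over all times and
controls. By positivity, $U_n$ bounds the norm of every $P_{\rho,\tau}$ on
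$L^\infty$. Taking $\delta=0$ in \eqref{poly} shows that
$1\leq U_n\leq(2n)^{C_0}$.

\smallskip\noindent\emph{Loss of memory.}
Let $n\geq3$ and $\int w=0$. Since $\Delta s=-ns$, we have
$D((1+s)w)=\mathcal{E}(w)+\int s(1+s)w^2$. The Poincar\'e inequality
$D(\phi)\geq\operatorname{Var}_\sigma(\phi)$ then gives
\[
\mathcal{E}(w)\geq\int(1+s)w^2-\Bigl(\int sw\Bigr)^2\geq\int(1+s-s^2)w^2 .
\]
By \eqref{Lr},
\[
\frac{\dd}{\dd\tau}\|w\|_2^2\leq-\int\bigl(1+2s+(n-1)s^2\bigr)w^2
\leq-\frac12\|w\|_2^2 .
\]
So $N_1=\|w(0)\|_\infty$ for $\delta=1/8$, and \eqref{poly} becomes
\begin{equation}\label{forget}
\|w(\tau)\|_\infty\leq(2n)^{C_0}e^{-\tau/8}\|w(0)\|_\infty .
\end{equation}

\smallskip\noindent\emph{A Gaussian profile.}
Write $M=mm^\top$, and solve
\begin{equation}\label{Sigma}
\partial_\tau\Sigma=2I-(I+M)\Sigma-\Sigma(I+M),\qquad\Sigma(0)=I.
\end{equation}
The matrices $I-\Sigma$ and $\Sigma-\frac12I$ solve the same equation with $2I$
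replaced by $2M\succeq0$ and $I-M\succeq0$ respectively, so both remain positive
semidefinite. Thus $K=\Sigma^{-1}-I$ satisfies $0\preceq K\preceq I$, and it
vanishes on $W^\perp$. With $\ell=\log\det(I+K)$, we compute
\[
\partial_\tau K=-2K-2K^2+2M+MK+KM,\qquad\partial_\tau\ell=2(|m|^2-\tr K).
\]
The arithmetic--geometric mean inequality gives $\tr K\geq k(e^{\ell/k}-1)$, so
$\ell$ decreases whenever it exceeds $k\log(1+1/k)$. It follows that
\begin{equation}\label{det}
\ell\leq k\log(1+1/k)\leq1,\qquad\tr K\leq\ell/\log2\leq2 .
\end{equation}

Our approximation to $u$ is
\[
v=\exp\bigl((\ell-nz)/2\bigr),\qquad z=y^\top Ky\in[0,1].
\]
If $Z$ is standard Gaussian in $\mathbb{R}^{n+1}$, then
$\mathbf{E}\exp(-Z^\top KZ/2)=e^{-\ell/2}$. Since $|Z|$ and $Z/|Z|$ are
independent,
\begin{equation}\label{mass}
\Bigl|\int v-1\Bigr|\leq\frac{\sqrt e}{2}\,\mathbf{E}\bigl||Z|^2-n\bigr|\,
\frac{\tr K}{n+1}\leq\frac3{\sqrt n}.
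\end{equation}
Next let $\eta=\frac12\nabla z=Ky-zy$, so that $|\eta|^2=|Ky|^2-z^2\leq z$. From
$\Delta z=2\tr K-2(n+1)z$ we get
\[
J:=\frac{\Delta v}{nv}=n|\eta|^2-\tr K+(n+1)z,\qquad|J|\leq3nz+2,
\]
and
\begin{align*}
A_mv/v&=(1+s)^2J-(2+2s+ns)\,m^\top\eta+|m|^2-(n+1)s^2,\\
\partial_\tau v/v&=|m|^2-\tr K+nz+n|Ky|^2-ns^2-ns\,m^\top Ky .
\end{align*}
The residual $R=A_mv-\partial_\tau v$ is therefore given by
\[
R/v=(2s+s^2)J+s^2(nz-1)+z-nz^2-2(1+s)\,m^\top\eta,
\]
whence $|R|/v\leq10|s|(1+nz)+5\sqrt z+nz^2$. Using first
$v\leq e^{(1-nz)/2}$, and then $2\sqrt n|s|\leq1+ns^2\leq2-V$, we find that
\begin{equation}\label{res}
|R|\leq20|s|+\frac9{\sqrt n}\leq\frac{29-10V}{\sqrt n}.
\end{equation}

\smallskip\noindent\emph{Removing the dimension.}
The bound \eqref{res} is not uniformly small. Its accumulated effect is small,
however, because $\partial_\rho P_{\rho,\tau}1=-P_{\rho,\tau}V(\rho)$, so that
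\[
\int_{\tau_0}^\tau P_{\rho,\tau}V(\rho)\,\dd\rho=P_{\tau_0,\tau}1-1\geq-1 .
\]
Let $n\geq3$, $T=8(C_0+1)\log(2n)$ and $\tau_0=\max\{\tau-T,0\}$. For any
control, and $u=P_{0,\tau}1$, Duhamel's formula gives
\[
(u-v)(\tau)=P_{\tau_0,\tau}(u-v)(\tau_0)
+\int_{\tau_0}^\tau P_{\rho,\tau}R(\rho)\,\dd\rho .
\]
The integral has modulus at most $(29TU_n+10)/\sqrt n$. The first term vanishes
if $\tau_0=0$. Otherwise, we split $(u-v)(\tau_0)$ into its mean and a centred
part, and \eqref{mass} and \eqref{forget} bound this term by
$3U_n/\sqrt n+(U_n+\sqrt e)/n$. Altogether,
$\|u-v\|_\infty\leq C_1U_n\log(2n)/\sqrt n$ with $C_1$ absolute. In particular,
\[
U_n\leq\sqrt e+C_1U_n\frac{\log(2n)}{\sqrt n}.
\]
As $U_n$ is finite, $U_n\leq2\sqrt e$ for all large $n$. The polynomial bound
covers the remaining dimensions, so $\sup_nU_n<\infty$. Hence, for all $n$, all
controls and all times,
\begin{equation}\label{profile}
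\|u-v\|_\infty\leq\frac{C\log(2n)}{\sqrt n}.
\end{equation}
Since $v\leq(1+1/k)^{k/2}$ by \eqref{det}, both lower bounds on $\beta_{n,k}$
follow.

\smallskip\noindent\emph{Realising a control.}
For the upper bound, we check that every smooth control in $W$ with $m(0)=0$ and
$\sup|m|<1$ arises from a field in $W$. Define $\gamma=(1-|m|^2)^{-1/2}$ and
$\dd t=\dd\tau/(n\gamma^2)$, and set
\[
b=\gamma(1,-m),\qquad c=n\gamma^2B_mb-\dot b,\qquad
S\xi=\langle b,\xi\rangle c-\langle c,\xi\rangle b .
\]
Then $\langle b,b\rangle=1$ and $\langle b,c\rangle=0$, so $Sb=c$. The solution
of $\dot G=G(S-n\gamma^2B_m)$, $G(0)=I$, stays in the Lorentz group and has
$Gb\equiv e_0$. Thus $Gc=(0,h)$ for some $h(t)\in W$, and $GSG^{-1}=B_h$. This is
\eqref{frame}. For any initial law, the density of $g_t^{-1}(X_t)$ then solves
\eqref{ratio}.

\smallskip\noindent\emph{The worst fields.}
Let $k\leq n$ and $0<\vartheta<1$, and choose a smooth bump $0\leq\varphi<1$,
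supported in $(0,1)$, with $\int_0^1\varphi^2=\vartheta$. Let $m_*$ run
periodically through $\pm\varphi e_1,\ldots,\pm\varphi e_k$, where $(e_i)$ is an
orthonormal basis of $W$. Over a period, $m_*$ has mean zero and
$m_*m_*^\top$ has mean $\vartheta\Pi/k$, where $\Pi$ is the projection onto $W$.
So $A_{m_*}$ has mean
\[
\bar Au=\frac1n\dv\Bigl(\omega\nabla u+\frac n2u\nabla\omega\Bigr),\qquad
\omega=1+\frac\vartheta k|\Pi y|^2 .
\]
Start from any $Q_{a_0}$ with $a_0\in W$. Let $u_j$ solve \eqref{ratio} with the
control $m_*(j\tau)$, and let $\partial_\tau\bar u=\bar A\bar u$. For smooth
$\phi$,
\[
\int(u_j-\bar u)(\tau)\,\phi=\int_0^\tau\!\int u_j(\rho)
\bigl(A^*_{m_*(j\rho)}-\bar A^*\bigr)e^{(\tau-\rho)\bar A^*}\phi\;\dd\sigma\,\dd\rho .
\]
As $A_m$ is a polynomial in $m$, this is a finite sum of integrals
$\int_0^\tau\epsilon(j\rho)F_j(\rho)\,\dd\rho$, where $\epsilon$ is periodic with
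mean zero and $F_j$ is the $u_j$-expectation of a fixed smooth function of space
and time. Both $F_j$ and $F_j'$ are bounded uniformly in $j$, so these integrals
are $O(1/j)$. Thus $u_j(\tau)\to\bar u(\tau)$ weakly. In turn, as
$\tau\to\infty$, ellipticity gives convergence of $\bar u(\tau)$ to the invariant
density $u_\infty\propto\omega^{-n/2}$.

By \eqref{closed}, $\beta^*_{n,k}u_\infty\leq q_a$ for some $|a|<1$. Take a unit
vector $y\perp W$. Then $\omega(\pm y)=1$, while $q_a(y)q_a(-y)\leq1$. Therefore
\[
\beta^*_{n,k}\leq\int\omega^{-n/2}
\leq\Bigl(\int\omega^{-(n+1)/2}\Bigr)^{\frac n{n+1}}
=\Bigl(1+\frac\vartheta k\Bigr)^{-\frac k2\cdot\frac n{n+1}} .
\]
The last step is the Gaussian integral in polar coordinates,
$\int(y^\top Hy)^{-(n+1)/2}\dd\sigma=(\det H)^{-1/2}$ for $H\succ0$. Letting
$\vartheta\to1$ proves the upper bound for $k\leq n$. The case $k=n+1$ follows
from $\beta^*_{n,n+1}\leq\beta^*_{n,n}$ and $(1+1/k)^{-k/2}=e^{-1/2}+O(1/k)$.
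\end{proof}

The restriction on the initial law matters only for a short time.

\begin{cor}\label{anystart}
For every initial law, every field, and every solution of \eqref{ODE} in the
closed unit ball,
\[
\alpha(p_t,a(t))\geq\beta_{n,n+1}\tanh^n(nt/2),\qquad t>0 .
\]
The last factor is at least $1/3$ once $t\geq\log(2n)/n$.
\end{cor}

\begin{proof}
Let $a$ and $b$ be two solutions, and write $\gamma_a=(1-|a|^2)^{-1/2}$. Their
hyperbolic distance $d$ is given by $H:=\cosh d=\gamma_a\gamma_b(1-a^\top b)$.
The field cancels from the derivative of $H$, leaving
\[
\dot H=n\bigl(2\gamma_a\gamma_b-(\gamma_a^2+\gamma_b^2)H\bigr)
\leq-2n\gamma_a\gamma_b(H-1)\leq-n(H^2-1),
\]
where we used $2\gamma_a\gamma_b-H=\gamma_a\gamma_b(1+a^\top b)\geq1$. So
$H\leq\coth(nt)$, that is, $e^d\leq\coth(nt/2)$. Moving $a$ to $0$ by a M\"obius
map shows that $q_b\leq e^{nd}q_a$. Now apply the definition of $\beta_{n,n+1}$
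with $X_0=b(0)=x$, and integrate over $x$.
\end{proof}

\subsection{Explicit constants}

In two cases, a maximum principle gives numerical bounds at finite $n$. The
second includes the spherical heat kernel, and extends the bound of \cite{Pow}
from $t=\infty$ to all $t>0$ with no loss.

\begin{thm}\label{explicit}
\begin{enumerate}
\item[(a)] On the circle, $\beta_{1,2}\geq1/\sqrt8=0.353553\ldots$.
\item[(b)] Let $n\geq1$, $h\equiv\kappa\mu$ with $\kappa\geq0$, and $X_0=\mu$.
Then $\alpha^*(p_t)\geq L_n$ for all $t>0$, and $L_n$ is the infimum over $\kappa$
and $t$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{The circle.} We use a two-point comparison in the manner of \cite{AC}. In
the angle $\theta$, equation \eqref{ratio} is
$\partial_\tau u=(\zeta^2u'+ss'u)'$ with $\zeta=1+s$. We claim that
\[
\int_{\theta_1}^{\theta_2}u\,\dd\theta\leq\Omega(d):=
\int_0^d\frac{4\sqrt2}{3-\cos\theta}\,\dd\theta,\qquad
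d=\theta_2-\theta_1\in[0,\pi].
\]
This holds at $\tau=0$, at $d=0$, and at $d=\pi$, where $\Omega=2\pi$. If it
fails, then for small $\varepsilon>0$ the left side minus the right side first
reaches $\varepsilon(1+\tau)$ at some $\tau>0$ and $0<d<\pi$. There
$u(\theta_1)=u(\theta_2)=\Omega'$. Writing $\zeta_i=\zeta(\theta_i)$, the second
variation in the direction $(-\zeta_1,\zeta_2)$ gives
$[\zeta^2u']_{\theta_1}^{\theta_2}\leq(\zeta_1+\zeta_2)^2\Omega''$.

Let $x$ be the value of $s$ at the midpoint of the arc, and $c=\cos(d/2)$. Then
$\zeta_1+\zeta_2=2(1+cx)$ and
$[ss']_{\theta_1}^{\theta_2}=(|m|^2-2x^2)\sin d$. Hence
\[
\varepsilon\leq\partial_\tau\int_{\theta_1}^{\theta_2}u\,\dd\theta
\leq\Omega'\sin d\,\Bigl(1-2x^2-\frac{2(1+cx)^2}{2-c^2}\Bigr)
=-\Omega'\sin d\,\frac{(c+2x)^2}{2-c^2},
\]
a contradiction. Letting $d\to0$ gives $u\leq\Omega'(0)=\sqrt8$.

\smallskip\noindent\emph{Shape of the density in a constant field.}
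By \eqref{closed}, it suffices to prove the lower bound in (b) for an initial
density $\propto\exp(\kappa_0\mu^\top x)$ with $\kappa_0>\kappa$, and then let
$\kappa_0\to\infty$. Now $p_t$ is a smooth positive function $f$ of
$z=\mu^\top x\in[-1,1]$. With $w=\log f-\kappa z$,
\begin{align*}
\partial_tf&=(1-z^2)(f''-\kappa f')-nz(f'-\kappa f),\\
\partial_tw&=(1-z^2)\bigl(w''+(w')^2+\kappa w'\bigr)-nzw' .
\end{align*}
On differentiating, each of $\phi=f^{(j)}$, $w'$ and $-w''$ solves an equation
\[
\partial_t\phi=(1-z^2)\phi''+b_1\phi'+b_0\phi+F,
\]
with coefficients bounded on finite time intervals and $b_1(1)\leq0\leq b_1(-1)$.
Such an equation preserves non-negativity when $F\geq0$. The respective sources
are $F=\kappa j(n+j-1)f^{(j-1)}$, $F=0$ and $F=2w'(w'+\kappa)$. Taking these in
order shows that every $f^{(j)}$ is non-negative and that $f$ is log-concave.

\smallskip\noindent\emph{The acceptance probability.}
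By Bernstein's theorem on absolutely monotone functions, $f$ is a power series in
$1+z$ with non-negative coefficients. Thus $(1+\mu^\top X_t)/2$ is a mixture over
$j$ of $\mathsf{Beta}(\frac n2+j,\frac n2)$ variables. Writing these as ratios
of gamma variables shows that $\Psi=\tanh^{-1}(\mu^\top X_t)$ is distributed as
$-\frac12\log\mathsf{Gamma}(\frac n2)$ plus an independent variable. Convolution
cannot raise the maximum of a density, so the density of $\Psi$ satisfies
\[
\frac{\Gamma(\frac{n+1}2)}{\sqrt\pi\,\Gamma(\frac n2)}\,f(z)(1-z^2)^{n/2}
\leq\frac{2}{\Gamma(\frac n2)}\Bigl(\frac n{2e}\Bigr)^{n/2},\qquad z=\tanh\psi .
\]
That is, $f(z)(1-z^2)^{n/2}\leq1/L_n$. Let $z_0$ maximise the left side, and take
$a=z_0\mu$. Then $\log(f/q_a)$ is concave in $z$ and stationary at $z_0$, so
\[
1/\alpha(p_t,a)=f(z_0)(1-z_0^2)^{n/2}\leq1/L_n .
\]

\smallskip\noindent\emph{Sharpness.}
For a von Mises--Fisher target, this choice of $a$ is that of Ulrich and Wood.
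No other parameter $b$ is better. Indeed, the contact set $\{z=z_0\}$ has
barycentre $a$, so it contains a point $x$ with $b^\top x\leq b^\top a$. There
$q_b(x)\leq q_a(x)$, because $(1-a^\top b)^2\geq(1-|a|^2)(1-|b|^2)$. Letting
$t\to\infty$ in \eqref{closed} and applying the theorem of \cite{Pow} shows that
$L_n$ cannot be increased.
\end{proof}

\subsection{Comments and outlook}
\begin{enumerate}
\item For $k=1$, the limit in Theorem \ref{main} is the equilibrium value
$1/\sqrt2$. In high dimension, varying the strength or sign of the field thus
does not lower the worst case, and all further loss comes from turning it. The
identity $\partial_\tau\log\det(I+K)=2(|m|^2-\tr K)$ explains this: the
determinant can grow only while $\tr K<1$, and for a given trace it is largest
when spread evenly over the available directions.

\item Since the field is arbitrary, it may be computed from the solution itself.
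Corollary \ref{anystart} therefore applies to the mean-field equation
$h(t)=\kappa\int xp_t$ for identical noisy Kuramoto oscillators or dipoles
\cite{FL}. At any coupling strength, and after time $\log(2n)/n$, every solution
is at most an absolute constant times an Ott--Antonsen density.

\item These results concern the envelope. An exact acceptance test also needs
access to $p_t$, whose cost is not studied here; for exact simulation when $h=0$,
see \cite{MMU}. For $|a_0|<1$, however, \eqref{profile} gives a test which needs
only \eqref{frame} and \eqref{Sigma}. Draw $Y\sim\sigma$ and
$E\sim\mathsf{Exponential}(1)$ until $\frac n2Y^\top KY\leq E$, and return
$g_t(Y)$. The total variation error is $O(n^{-1/2}\log(2n))$, uniformly in the
field and in time.

\item The proof of Theorem \ref{main} gives no useful numerical value for $C$.
The exact value of $\inf_n\beta^*_{n,n+1}$, which lies in $(0,e^{-1/2}]$, is left
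open.
\end{enumerate}

\section{Acknowledgements}

The question was prompted by the hyperbolic interpretation in \cite{Pow}.
Removing a field of this form by a time-dependent M\"obius map is the idea of
Watanabe and Strogatz \cite{WS}, developed for spheres in \cite{LMS}. In
\eqref{frame}, a second term is added to absorb the leading effect of the noise.
Beta mixtures like the one in Theorem \ref{explicit}(b) are familiar from the
Wright--Fisher diffusion; see \cite{MMU}.

\end{document}
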